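# The running time of backward search for control sets on $G(n,1/2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Markov chain of Durand, Como and Fagnani finds small sufficient control sets of the majority game on $G(n,1/2)$. For a fixed parameter $\epsilon\in(0,1)$, a fixed $\delta>0$ and $(\frac12+\delta)\sqrt{n\log n}\le k=o(n^{2/3})$, the logarithm of the time needed to reach size $n/2-k$ is asymptotic to an explicit cubic in $k$, the same as for uniform random guessing. Optimal sets have size $n/2-\Theta(n^{2/3})$ and, for fixed $\epsilon$, take time $e^{\Theta(n)}$ to reach. If $\epsilon$ is adapted to the past trajectory in any way, but kept bounded away from $1$, the chain freezes in linear time at size $n/2-(\frac12+o(1))\sqrt{n\log n}$ and stays there for $\exp(n^a)$ moves, for every $a<1/2$.

**Keywords:** Coordination games, Control set, Randomized search, Hitting time, Bootstrap percolation

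## 1. Introduction

How long must a local search run before it steers a coordination game more cheaply than a random guess does? This paper answers the question for the search proposed by Durand, Como and Fagnani (2019), on the random graphs on which they tested it.

A sufficient control set is a set of players that, once committed to a new action, leads everybody else to adopt it by best response. Durand et al. show that the majority game on any $n$-node graph has one of size at most $n/2$. They look for smaller ones with a reversible Markov chain that starts from the full set, removes players, and puts them back at relative rate $\epsilon$. As $\epsilon\to0$, its invariant distribution concentrates on the optimal sets. Their simulations on $G(n,1/2)$ come close to the optimum in linear time, and they leave the tuning of $\epsilon$ open. Como, Durand and Fagnani (2020) extend the chain to super-modular games and prove that the optimization problem is NP-complete. We know of no analysis of its running time on random graphs.

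A yardstick comes from majority bootstrap percolation. Holmgren, Juškevičius and Kettle (2017) prove that a *random* set in $G(n,1/2)$ becomes sufficient at size $n/2-(\frac12+o(1))\ell$, where $\ell=\sqrt{n\log n}$. We will see that the optimal size is also $n/2-o(n)$. Hence the informative quantity is the *saving*: $n/2$ minus the size of the set. For fixed activation thresholds, smallest contagious sets in random graphs are studied by Guggiola and Semerjian (2015) and Feige, Krivelevich and Reichman (2017), and large deviations by Angel and Kolesnik (2021).

The chain is a facilitated spin model in the sense of Fredrickson and Andersen (1984), and it is also a Metropolis process. Time lower bounds for Metropolis processes are known for planted cliques (Jerrum, 1992; Chen, Mossel and Zadik, 2023). For independent sets in specially constructed graphs they are known even under adaptive temperatures (Chen, Mikulincer, Reichman and Wein, 2023). Here we obtain matching upper and lower bounds, on a uniformly random graph and from the prescribed initial state.

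Our first result concerns tuning. For every adaptive schedule with $\epsilon$ bounded away from $1$, the search reaches saving $(\frac12+o(1))\ell$ in linear time and remains there for a stretched exponential time (Theorem 7). Our second result describes what happens afterwards, for fixed $\epsilon\in(0,1)$. Put
$$\Lambda(k)=\frac1{2n}\int_{\ell/2}^k(4z^2-\ell^2)\,dz=\frac{2}{3n}\Big(k-\frac\ell2\Big)^2(k+\ell).$$
For $(1+\delta)\ell/2\le k=o(n^{2/3})$, saving $k$ is first reached after $e^{(1+o(1))\Lambda(k)}$ moves. Sampling subsets uniformly until one succeeds has the same exponent (Theorem 11). Reaching any fixed fraction of the optimal saving takes $e^{\Theta(n)}$ moves, although another procedure attains a constant fraction in polynomial time (Corollary 13).

Section 2 defines the search and collects estimates on the graph. Section 3 proves freezing. Section 4 counts the control sets with a given saving and builds paths to them, and Section 5 deduces the hitting times. Section 6 lists open problems.

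### 1.1 Notation

Logarithms are natural, $\ell=\sqrt{n\log n}$ and $a_+=\max\{a,0\}$. "With high probability" (whp) means with probability tending to $1$, over both the graph and the search. Inequalities are asserted for large $n$.

We label the actions $-1$ and $+1$. For $x\in\{\pm1\}^n$, let $|x|$ be the number of entries $+1$, and put
$$g(x)=n/2-|x|,\qquad S(x)=\sum_ix_i=-2g(x).$$
Thus $g$ is the saving. The Hamming distance is denoted by $d$.

We use two classical facts on independent uniform signs $\xi_i$. Hoeffding's inequality states that $\mathbb P(\sum c_i\xi_i\ge a)\le\exp(-a^2/(2\sum c_i^2))$ for $a\ge0$. Moreover (Feller, 1968, Ch. VII), with $\Phi$ the normal distribution function,
$$\mathbb P(\xi_1+\dots+\xi_t\ge z\sqrt t)=(1+o(1))(1-\Phi(z))\quad\text{uniformly for }z\le t^{1/7}.\tag{1}$$

## 2. Backward search on a random graph

The players $\mathcal V=\{1,\dots,n\}$ are the nodes of $G(n,1/2)$. Player $i$ is *mobile* at $x$ if $\sum_{j\sim i}x_j\ge0$. This condition does not depend on $x_i$. Changing the action of a mobile player is a *legal flip*.

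**Definition 1 (Control sets).** A *crusade* from $x$ is a sequence of legal flips from $-1$ to $+1$ that ends at the all-ones configuration $\mathbf 1$. Let $\mathcal Z$ be the set of configurations admitting a crusade, and put
$$g^*=\max_{x\in\mathcal Z}g(x),\qquad \rho_k=2^{-n}\,|\{x\in\mathcal Z: g(x)\ge k\}|.$$

Durand et al. (2019, Sections 3 and 4) prove that $x\in\mathcal Z$ exactly when $\{i:x_i=+1\}$ is a sufficient control set. They also prove that $\mathcal Z$ is closed under all legal flips.

**Definition 2 (Backward search).** Start at $\mathbf 1$ and draw independent uniform *proposals* $(i,U)\in\mathcal V\times[0,1]$. Player $i$ flips if it is mobile and either $x_i=+1$ or $U<\epsilon$. An accepted proposal is a *move*. Let $Z_t$ be the configuration after $t$ moves, or the final one if fewer moves ever occur, and let
$$\tau_k=\min\{t:g(Z_t)\ge k\}.$$

Throughout, $\bar\epsilon<1$ is a constant. A *schedule* chooses $\epsilon\in[0,\bar\epsilon]$ before each proposal, as an arbitrary function of $n$ and of the list of configurations following all earlier proposals. It has no other access to the graph. We count moves, as the implementation of Durand et al. does. Lower bounds on moves also apply to proposals.

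For constant $\epsilon>0$, the process $Z_t$ is an irreducible Markov chain on $\mathcal Z$, with transition matrix $P$. Let $n_\pm(x)$ count the mobile players with action $\pm1$, and put $\pi(x)=\epsilon^{|x|}(n_+(x)+\epsilon n_-(x))$. If $x,y\in\mathcal Z$ differ by a legal flip, then
$$\pi(x)P_{xy}=\pi(y)P_{yx}=\epsilon^{\max\{|x|,|y|\}},\qquad \epsilon^{|x|+1}\le\pi(x)\le n\epsilon^{|x|}.\tag{2}$$

Let $W_{ij}=1$ for an edge, $W_{ij}=-1$ for a non-edge, and $W_{ii}=0$. The *field* of $i$ is $h_i(x)=\sum_jW_{ij}x_j$. Since $2\sum_{j\sim i}x_j=h_i(x)+S(x)-x_i$,
$$h_i(x)\ge2g(x)+1\ \Longrightarrow\ i\text{ is mobile}\ \Longrightarrow\ h_i(x)\ge 2g(x)-1.\tag{3}$$

**Lemma 3 (stability of the fields).** Whp, whenever $d(x,y)\le R$ and $s^2\ge128R\log n$ with $s>0$, at most $128R^2s^{-2}\log n$ players satisfy $|h_i(x)-h_i(y)|\ge s$.

*Proof.* Let $u,v\in\{0,\pm1\}^n$ have supports of sizes $a,r\ge1$. View $u^\top Wv$ as a linear form in $(W_{ij})_{i<j}$. Its squared coefficients sum to at most $2ar$, so it exceeds $4\sqrt{ar(a+r)\log n}$ with probability at most $n^{-4(a+r)}$. There are at most $(2n)^{a+r}$ such pairs, so whp this never happens.

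Take $v=(x-y)/2$, and let $u$ carry the signs of $h_i(x)-h_i(y)$ on the $a$ players in question. Then $as\le8\sqrt{aR(a+R)\log n}$. Hence $as^2\le as^2/2+64R^2\log n$. ∎

Let $\psi(a)$ be the probability that a sum of $n-1$ uniform signs is at least $a$. By (1), for fixed $\alpha>0$ and uniformly in $a\le\ell$,
$$\psi(\alpha\ell)=n^{-\alpha^2/2+o(1)},\qquad \psi(a+o(n/\ell))=(1+o(1))\psi(a).\tag{4}$$

**Lemma 4 (profile of the fields).** Fix $\delta\in(0,1)$, and let $x$ be deterministic with $S(x)=O(\ell)$. Whp:

1. uniformly in $a\le(1-\delta/2)\ell$, the set $\{i:h_i(x)\ge a\}$ contains $(1+o(1))n\psi(a)/2$ players of each action;
2. at most $\sqrt n$ players have $h_i(x)\ge(1+\delta/2)\ell$.

*Proof.* Each count in 1 is a sum of indicators, with total mean $\mu\ge\sqrt n$, and each edge variable affects at most two of them. For such a sum, the inequality of Gavinsky, Lovett, Saks and Srinivasan (2015) bounds the probability of a deviation of at least $\xi\mu$ by $2e^{-\xi^2\mu/6}$, for $0<\xi<1$. Take $\xi=n^{-1/8}$ and a union bound over the integer values of $a\ge -n$. Part 2 follows from (4) and Markov's inequality. ∎

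At the beginning, the search does not feel the graph. Let the *free search* use the same proposals and schedule, with every player declared mobile. Put $b=10\ell/n$ and draw an independent $M\sim\mathrm{Bin}(n,(1+b)/2)$. Stop the free search when $|x|=M$ for the first time. Call $\theta$ its number of moves and $X$ its final configuration. From there, continue with the true rules, and let $Y_t$ be the configuration after $t$ further moves.

**Lemma 5 (free phase).** The free phase is independent of $W$. If $\epsilon$ is constant, $X$ has independent entries of mean $b$. For every schedule, whp
$$9\ell\le S(X)\le11\ell,\qquad \theta\le \frac n{1-\bar\epsilon},\qquad Y_t=Z_{\theta+t}\ \text{ for all }t\ge 0,$$
and the two searches agree up to move $\theta$. In particular, $X\in\mathcal Z$ whp.

*Proof.* Independence is clear. For constant $\epsilon$, symmetry makes $X$ uniform given $M$, which identifies its law. The bounds on $S(X)=2M-n$ follow from Chebyshev's inequality.

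While $|x|\ge n/2$, a free move lowers $|x|$ with probability at least $1/(1+\bar\epsilon)$. Over $n/(1-\bar\epsilon)$ moves this gives a drift of at least $n/(1+\bar\epsilon)>n/2$, so Azuma's inequality bounds $\theta$.

The free phase therefore visits $O(n)$ configurations. They are independent of $W$ and have $2g\le-9\ell$. By (3), Hoeffding's inequality and a union bound, whp every player is mobile at all of them. ∎

## 3. Freezing under adaptive schedules

Near saving $\ell/2$, few players are mobile. They could still unlock any other player by flipping in a concerted way. The next lemma shows that no schedule is likely to make them do so. Put $\Delta_i(t)=h_i(Y_t)-h_i(X)$, and call $i$ *idle at time $t$* if it has not flipped in the first $t$ moves of $Y$.

**Lemma 6 (idle players).** Fix a schedule, a time $t$, players $i\ne i'$ and $R,s>0$. The probability that $i,i'$ are both idle at time $t$, that $d(Y_t,X)\le R$, and that
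$$|X_i\Delta_i(t)-X_{i'}\Delta_{i'}(t)|\ge s$$
is at most $2\exp(-s^2/(32R))$.

*Proof.* Condition on $M$ and on all proposals, which fixes $X$. Define $Y'$ like $Y$, but forbid $i$ and $i'$ to flip. On the event considered, $Y'_t=Y_t$. For $j\ne i,i'$, put
$$\xi_j=W_{ji}X_i+W_{ji'}X_{i'},\qquad \zeta_j=W_{ji}X_i-W_{ji'}X_{i'}.$$
The process $Y'$ depends on $W$ only through the $\xi_j$ and the entries not involving $i,i'$. Condition on these too. The $\zeta_j$ are then independent: $\zeta_j=0$ if $\xi_j\neq0$, and $\zeta_j$ is uniform on $\{\pm2\}$ otherwise.

For $Y'$, the difference in the statement equals $\sum_{j\neq i,i'}\zeta_j((Y'_t)_j-X_j)$. If $d(Y'_t,X)\le R$, this sum has at most $R$ nonzero terms, each of absolute value $4$. Hoeffding's inequality gives the bound. ∎

**Theorem 7 (freezing).** Fix $\bar\epsilon<1$ and $0<\delta<1/20$. Put $t_0=2n/(1-\bar\epsilon)$ and $T=\exp(n^{1/2-4\delta})$. For every schedule, whp:

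1. $g(Z_t)<(1+\delta)\ell/2$ for all $t\le T$;
2. $g(Z_t)\ge(1-\delta)\ell/2$ for all $t_0\le t\le T$;
3. at most $n^{1/2+\delta}$ different players flip between times $t_0$ and $T$.

*Proof.* Set
$$k_0=(1-\delta)\ell/2,\qquad s=n^{1/2-\delta},\qquad N=n\psi(2k_0),\qquad R=2N.$$
By (4), $N=n^{1/2+\delta-\delta^2/2+o(1)}$. Hence $\ell=o(N)$ and $R\le n^{1/2+\delta}$. Also $s=o(n/\ell)$.

We work on the events of Lemmas 3 and 5, and of Lemma 4 for $x=X$. If $d(y,X)\le R$, at most $n^{5\delta}$ players have $|h_i(y)-h_i(X)|\ge s$. Call them *exceptional* at $y$.

Call $y$ *balanced* if $n_+(y)=(1+o(1))n_-(y)>0$. All errors below are uniform in $y$. At a balanced configuration, whatever the schedule, the next move raises $g$ with probability at least $n_+/(n_++\bar\epsilon n_-)\ge\frac12+\kappa$, where $\kappa=(1-\bar\epsilon)/5$.

*Step 1: descent.* Let $r=\lceil4\ell/\kappa\rceil$, and suppose that $d(y,X)\le r$ and $g(y)\le k_0+s$. By (3), a non-exceptional player is mobile at $y$ if $h_i(X)\ge2g(y)+s+1$, and only if $h_i(X)\ge2g(y)-s-1$. Since $r+n^{5\delta}=o(N)$, Lemma 4 and (4) give $n_\pm(y)=(1+o(1))n\psi(2g(y))/2$. Thus $y$ is balanced.

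The saving must rise by at most $6\ell$ to reach $k_0+s$, while the drift over $r$ moves is at least $8\ell$. By Azuma's inequality, whp the first time $t_1$ with $g(Y_{t_1})\ge k_0+s$ is at most $r$. Let $D$ be the set of players flipped by $Y$ up to $t_1$.

*Step 2: confinement.* Put $H=\{i:h_i(X)\ge2k_0-3s\}$, so that $|H|=(1+o(1))N$. Let $\mathcal K$ consist of the configurations that agree with $X$ outside $H\cup D$. They all lie within distance $R$ of $X$.

We claim that every $y\in\mathcal K$ with $k_0\le g(y)\le k_0+s+1$ is balanced. Apart from exceptional players, its mobile set lies between $\{i:h_i(X)\ge2k_0+4s\}$ and $H$. It therefore differs from $H$ by $o(N)$ players. Moreover,
$$\Big|\sum_{i\in H}y_i\Big|\le\Big|\sum_{i\in H}X_i\Big|+|S(y)-S(X)|+2r=o(N),$$
which proves the claim.

Let $t_2$ be the first time after $t_1$ at which $Y_t\notin\mathcal K$ or $g(Y_t)<k_0$. We bound the probability that $t_2\le T$ in each case.

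Suppose that $Y_{t_2}\notin\mathcal K$. At time $t=t_2-1$, some idle player $i\notin H\cup D$ is mobile, so $\Delta_i(t)>3s-1$ by (3). Any non-exceptional $i'\notin H\cup D\cup\{i\}$ is idle and has $|\Delta_{i'}(t)|<s$. The event of Lemma 6 thus occurs for some $t,i,i'$. This has probability at most $2n^2(T+1)\exp(-n^{1/2-3\delta}/32)=o(1)$.

Suppose that $g(Y_{t_2})<k_0$. After its last visit to the level $g(Y_{t_1})$, the saving has dropped by more than $s$ through moves made from balanced configurations. Along such moves $\beta^{g(Y_t)}$ is a supermartingale, where $\beta=(1-2\kappa)/(1+2\kappa)$. By optional stopping, the drop has probability at most $\beta^s$ for each starting time. The total is at most $(T+1)\beta^s=o(1)$.

So $t_2>T$ whp. Since $\theta+t_1\le t_0$, parts 2 and 3 follow.

*Step 3: no better set is nearby.* Suppose that $y\in\mathcal K\cap\mathcal Z$ has $2g(y)\ge(1+\delta)\ell$. Consider the first $m=\lfloor\delta\ell/10\rfloor$ players of a crusade from $y$. Each flip changes $2g$ and each field by at most $2$. By (3), these players satisfy $h_i(y)\ge2g(y)-4m\ge(1+0.6\delta)\ell$.

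Hence at least $m-n^{5\delta}>\sqrt n$ players have $h_i(X)\ge(1+\delta/2)\ell$, contradicting Lemma 4. Since $g<0$ during the free phase, part 1 follows. ∎

## 4. Rare control sets and paths leading to them

From now on $k=k(n)\ge\ell/2$ is deterministic. We will use that
$$k\log n\le4k^3/n,\qquad\text{and}\qquad \Lambda(k)=\Theta(k^3/n)\ \text{ if }k\ge(1+\delta)\ell/2.\tag{5}$$
In particular, factors $e^{O(k)}$ are negligible on the scale $\exp(k^3/n)$.

Like Holmgren et al. (2017), we take a union bound over the first players to be activated. Weighting them by their position in the crusade produces the exact exponent.

**Proposition 8 (counting).** Fix $\delta>0$. If $(1+\delta)\ell/2\le k\le2n^{2/3}$, then
$$\mathbb E\rho_k\le\exp(-\Lambda(k)+o(k^3/n)).$$

*Proof.* Put $m=\lfloor k/\log n\rfloor$, $J=\lfloor(k-\ell/2)/m\rfloor-1$ and $q=Jm$. For $1\le r\le J$, let $w_r=2(k-(r+1)m)\ge\ell$.

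Let $x\in\mathcal Z$ have $g(x)\ge k$. Split the first $q$ players of a crusade into consecutive blocks $Q_1,\dots,Q_J$ of size $m$. Let $x^r$ be obtained from $x$ by flipping $Q_1,\dots,Q_{r-1}$. By (3), $h_i(x^r)\ge w_r$ for every $i\in Q_r$. Hence
$$\sum_r\sum_{i\in Q_r}w_rh_i(x^r)\ \ge\ V:=m\sum_rw_r^2=\int_{\ell/2}^k4z^2\,dz-O(mk^2).\tag{6}$$

Now fix $x$ and the blocks. Let $\omega_i=w_r$ on $Q_r$, and $\omega_i=0$ elsewhere. The coefficient of $W_{ij}$ on the left of (6) is at most $\omega_i+\omega_j$ in absolute value, and
$$\sum_{i<j}(\omega_i+\omega_j)^2\le nV+\Big(\sum_i\omega_i\Big)^2\le(n+q)V.$$
So (6) has probability at most $\exp(-V/(2(n+q)))$. The number of choices of the blocks is at most
$$(en/m)^q\le\exp\big((k-\ell/2)(\tfrac12\log n+\log\log n)\big).$$
Multiply the two bounds, use (5), and average over $x$. ∎

For the converse, we need paths from a typical configuration to these rare sets, and the paths must not crowd through any one configuration. We bias most players by a weighted vote of a few selected ones, in the spirit of the majority-vote algorithm of Kim and Roche (1998) for the binary perceptron. Each voter is the best of a group of candidates, chosen at a moment that depends on the field it needs. This selection accounts for the term $-\ell^2$ in the integral defining $\Lambda$.

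**Proposition 9 (paths).** There is an absolute constant $C$ such that, for every $\eta\in(0,1/20)$, some $c\in(0,1)$ has the following property. Let $\ell/2\le k\le cn^{2/3}$. Let $X$ be independent of $W$, with independent entries of mean $b$. There are a random path $\Gamma$ of at most $2n$ flips starting at $X$, and an event $\mathcal A$ of probability $1-o(1)$, such that:

1. on $\mathcal A$, all flips are legal, $g\ge-Ck$ along $\Gamma$, and $g\ge k$ at its end;
2. for all $W$ and $x$,
$$\mathbb P(\mathcal A,\ \Gamma\text{ visits }x\mid W)\le2^{-n}\exp(\Lambda(k)+C\eta k^3/n).$$

*Proof. Construction.* Put
$$q=\lceil(2+\eta)k+10\ell\rceil,\qquad a_j=(2j-q-10\ell+10\eta k)_+\quad(1\le j\le q).$$
Then $q\le23k$ and $a_j\le(2+11\eta)k+1\le3k$. Choose $c$ so that $\sum_ja_j^2\le\eta n^2/16$.

Reserve disjoint groups of players $\mathcal V_1,\dots,\mathcal V_q$, each of size $\gamma=\lfloor n/(q\log n)\rfloor\ge n^{1/4}$. Their union $\mathcal P$ has size at most $n/\log n$. Label the remaining players $1,\dots,n'$. Define
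$$\lambda=(1-\eta)\sqrt{2n\log\gamma},\qquad\alpha_j=\min\{1,\lambda^2/a_j^2\},\qquad t_j=\lceil\alpha_jn'\rceil,$$
with $\alpha_j=1$ if $a_j=0$. We have $\lambda\ge\ell/2$ and $t_j\ge n^{2/3}$. Since $2n\log\gamma=\ell^2-o(k^2)$, we also have
$$\lambda^2\ge\ell^2-9\eta k^2.\tag{7}$$

Let $\phi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$. The path has three stages.

- **Stage I.** For $u=1,\dots,n'$, replace $X_u$ by a fresh random sign $y_u$ with conditional mean
$$m_u=b+\phi(\chi_u),\qquad\chi_u=\frac1n\sum_{j:\,t_j<u}a_jW_{v_ju}.$$
Here $v_j$ is chosen just after step $t_j$. It is the player $v\in\mathcal V_j$ maximizing $\sum_{u\le t_j}W_{vu}y_u$, with ties broken by label. At the end of the stage, call $j$ *good* if
$$f_j:=\sum_{u\le n'}W_{v_ju}y_u\ge(1-3\eta)a_j.$$
- **Stage II.** Set $v_j$ to $+1$ for every good $j$, in increasing order of $j$.
- **Stage III.** Flip $v_j$ to $-1$ for every good $j$, in increasing order of $j$.

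Reveal the entries $(W_{vu})_{v\in\mathcal P}$ at step $u$. Given the earlier steps, the entries appearing in $\chi_u$ are independent uniform signs, and their weights are deterministic. Hence the pairs $(m_u,y_u)$ are independent, and $\mathbb Ey_u=b$ by symmetry. Also $\sigma_u^2:=\mathbb E\chi_u^2\le\eta/16$.

The variables $y_u,v_j,f_j$ depend only on the auxiliary randomness and on the entries of $W$ between $\mathcal P$ and its complement. They are therefore independent of $X$ and of all other entries.

*Almost all indices are good.* The signs $y_1,\dots,y_{t_j}$ do not depend on the rows of $W$ indexed by $\mathcal V_j$. So the $\gamma$ sums compared when choosing $v_j$ are independent sums of $t_j$ uniform signs. By (1), each is at least $\sqrt{\alpha_j}\lambda$ with probability $\gamma^{-(1-\eta)^2+o(1)}$. Their maximum is thus at least $\sqrt{\alpha_j}\lambda\ge\alpha_ja_j$ with probability $1-o(1)$. If $a_j\le\lambda$, this already makes $j$ good.

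Suppose that $a_j>\lambda$. For $u>t_j$, let $\chi'$ be $\chi_u$ without its $j$th term. Conditionally on the earlier steps, the mean of $W_{v_ju}y_u$ is
$$\tfrac12\,\mathbb E\big[\phi(\chi'+a_j/n)-\phi(\chi'-a_j/n)\big]\ge\frac{a_j}n\,\mathbb P(|\chi'|\le\tfrac14)\ge(1-\eta)\frac{a_j}n,$$
by Chebyshev's inequality. There are $(1-\alpha_j-o(1))n$ such terms. By Azuma's inequality, their sum is at least $(1-\alpha_j-3\eta)a_j$, except with probability at most $\exp(-\eta^2\lambda^2/(8n))=o(1)$.

So each $j$ is good with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, whp all but $o(k)$ indices are good.

*Legality.* By (3), a flip is legal if $h_i+S\ge1$.

Each configuration in Stage I has independent entries of mean $b$. Whp all of them satisfy $|S-10\ell|\le3\ell$, and the last has $S=10\ell+o(\ell)$. At step $u$, the field of $u$ is
$$\sum_{u'\le n'}W_{uu'}x_{u'}+\sum_{v\in\mathcal P}W_{uv}X_v.$$
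In each sum, the actions are independent of the entries that multiply them. By Hoeffding's inequality, whp both sums are at least $-3\ell$ for all $u$. So Stage I is legal.

The whole path is independent of the entries of $W$ inside $\mathcal P$. Since $|\mathcal P|\le n/\log n$, whp $h_{v_j}\ge f_j-3\sqrt n$ at every flip of Stages II and III. In Stage II we have $f_j\ge0$ and $S\ge7\ell$, so that stage is legal.

Whp $q/2+o(k)$ of the selected players have $X_{v_j}=-1$. Stage II therefore ends with $S=10\ell+q+o(k)$. When $v_j$ flips in Stage III,
$$S\ge10\ell+q-2j-o(k)\ge-a_j+10\eta k-o(k),\qquad h_{v_j}\ge a_j-9\eta k-o(k).$$
So Stage III is legal. It ends with $S=10\ell-q+o(k)\le-2k$, and $S\le13\ell+2q=O(k)$ throughout the path. Thus the properties in 1 hold whp.

*Crowding.* Let $L_u=\sum_{u'\le u}\log(1+m_{u'}y_{u'})$, a sum of independent terms. Given $m_u$, the $u$th term has mean in $[0,m_u^2/2+m_u^4]$ and second moment $O(m_u^2)$. Furthermore,
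$$\mathbb Em_u^2\le b^2+\sigma_u^2,\qquad \mathbb Em_u^4\le8b^4+24\sigma_u^4,\qquad nb^2=100\log n.$$
The positive values of $a_j/2$ are spaced by $1$. Hence, by (7),
$$\sum_u\sigma_u^2=\sum_j\frac{(n'-t_j)a_j^2}{n^2}\le\frac1n\sum_j(a_j^2-\lambda^2)_+\le\frac1n\int_0^{(1+6\eta)k}(4z^2-\lambda^2)_+\,dz\le2\Lambda(k)+O(\eta k^3/n).$$
It follows that $\mathbb EL_u\le\Lambda(k)+O(\eta k^3/n)$ for all $u$, and that $\operatorname{Var}L_{n'}=O(k^3/n)$. By Kolmogorov's maximal inequality, whp
$$\max_uL_u\le K:=\Lambda(k)+C'\eta k^3/n,\tag{8}$$
with $C'$ an absolute constant. Let $\mathcal A$ be the event that (8) and the properties in 1 hold.

Now fix $W$. Each $m_u$ is then a function of $y_1,\dots,y_{u-1}$. The probability of being at $x$ after step $u$ of Stage I is
$$2^{-n}\prod_{u'\le u}(1+m_{u'}x_{u'})\prod_{i\notin\{1,\dots,u\}}(1+bx_i).$$
If this outcome is compatible with (8), its probability is at most $2^{-n}e^{K+10\ell}$.

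A configuration visited in Stage II or III determines $y$, and hence $v_1,\dots,v_q$. It therefore determines the configuration at the end of Stage I up to $2^q$ choices. So the probability in 2 is at most $(n+1+2^q)2^{-n}e^{K+10\ell}$. By (5), this gives 2. ∎

## 5. Hitting times

In this section $\epsilon\in(0,1)$ is fixed. The next lemma is a version of the path method of Diaconis and Stroock (1991) and Sinclair (1992). It requires paths only from typical starting points. We write $\mathbb P_x$ for the law of the chain started at $x$.

**Lemma 10 (path bound).** Fix a graph, numbers $k,B$, and $T\ge1$. Let $\Gamma$ be a random path of at most $2n$ flips from a random configuration $X$. Suppose that on an event $\mathcal A$ we have $X\in\mathcal Z$, all flips are legal, $g\ge-B$ along $\Gamma$, and $g\ge k$ at its end. If $\mathbb P(\mathcal A,\Gamma\text{ visits }x)\le p$ for all $x$, then
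$$\mathbb E\big[\mathbb P_X(\tau_k\ge T)^2\,\mathbf 1_{\mathcal A}\big]\le 8n^2\,2^np\,\epsilon^{-B-k}/T.$$

*Proof.* On $\mathcal Z$ define $F(x)=1-\mathbb E_x(1+1/T)^{-\tau_k}$, so that $F(x)\ge\frac12\mathbb P_x(\tau_k\ge T)$. Where $g\ge k$ we have $F=0$. Elsewhere, conditioning on the first move gives $(I-P)F=(1-F)/T$. By (2),
$$\sum_{\{x,y\}}\pi(x)P_{xy}(F(x)-F(y))^2=\sum_x\pi(x)F(x)\,((I-P)F)(x)\le\frac{n2^n\epsilon^{n/2-k}}T.$$

On $\mathcal A$, the Cauchy–Schwarz inequality bounds $F(X)^2$ by $2n$ times the sum of $(F(x)-F(y))^2$ over the distinct edges of $\Gamma$. Each such edge has $\pi(x)P_{xy}\ge\epsilon^{n/2+B}$, and is used on $\mathcal A$ with probability at most $p$. Taking expectations gives the claim. ∎

**Theorem 11 (search versus guessing).** Fix $\epsilon\in(0,1)$ and $\delta>0$. If $(1+\delta)\ell/2\le k=o(n^{2/3})$, then, in probability,
$$\frac{\log\tau_k}{\Lambda(k)}\longrightarrow1\qquad\text{and}\qquad\frac{\log(1/\rho_k)}{\Lambda(k)}\longrightarrow1.$$

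Here $1/\rho_k$ is the expected number of uniform guesses needed to find a sufficient control set of saving at least $k$.

*Proof. Lower bounds.* For $1/\rho_k$, use Proposition 8, Markov's inequality and (5).

For $\tau_k$ we use a density-of-states argument, as in Sasaki (1991), started from the end of the free phase. Given $W$, let $\nu$ be the law of $X$ restricted to $\{x\in\mathcal Z:g(x)\ge-6\ell\}$. Since $\nu(x)\le2^{-n}e^{10\ell}$, (2) gives
$$\nu\le2^{-n}e^{10\ell}\epsilon^{-n/2-6\ell-1}\,\pi.$$
Because $\pi$ is invariant, the same bound holds for $\nu P^t$ for every $t$.

To reach saving $k$, the chain must visit $\{x\in\mathcal Z:k\le g(x)<k+1\}$. This set has $\pi$-mass at most $n2^n\rho_k\epsilon^{n/2-k-1}$. Lemma 5 and a union bound over time give, for $T\geq 1$,
$$\mathbb P(\tau_k\le T)\le o(1)+Te^{O(k)}\,\mathbb E\rho_k\le o(1)+Te^{-\Lambda(k)+o(k^3/n)}.\tag{9}$$
This proves the lower bound. Note that (9) holds on the whole range $(1+\delta)\ell/2\le k\le2n^{2/3}$.

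*Upper bounds.* Fix $\eta$, and apply Proposition 9 to the configuration $X$ of Lemma 5. Intersect $\mathcal A$ with $\{X\in\mathcal Z\}$, which holds whp. Apply Lemma 10 conditionally on $W$, with
$$B=Ck,\qquad\log T=\Lambda(k)+(C+1)\eta k^3/n.$$
The resulting bound is $\exp(O(k)-\eta k^3/n)=o(1)$. Hence $\tau_k\le\theta+T$ whp.

Also, whp $\mathbb P(\mathcal A\mid W)\ge\frac12$. On $\mathcal A$, the path ends at one of the $2^n\rho_k$ configurations counted by $\rho_k$. Part 2 of Proposition 9 then yields $\frac12\le\rho_k\exp(\Lambda(k)+C\eta k^3/n)$. Since $\eta$ is arbitrary, (5) gives both upper bounds. ∎

Taking $k=\ell$ shows that the exponent $1/2$ in the time horizon of Theorem 7 cannot be increased. Together, the two theorems determine the output for every running time from linear to subexponential.

**Corollary 12 (output of the search).** Fix $\epsilon\in(0,1)$, and let $T$ be an integer with $2n/(1-\epsilon)\le T\le e^{o(n)}$. Let $k_T\ge\ell/2$ solve $\Lambda(k_T)=\log T$. Then
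$$\frac{\max_{t\le T}g(Z_t)}{k_T}\longrightarrow1\quad\text{in probability.}$$
Here $k_T\sim\frac12\sqrt{n\log n}$ if $\log T\ll\sqrt n\log^{3/2}n$, and $k_T\sim(\frac32n\log T)^{1/3}$ if $\log T\gg\sqrt n\log^{3/2}n$.

*Proof.* We have $k_T=o(n^{2/3})$, and $\Lambda(k)/k^3$ is increasing for $k\ge\ell/2$. Fix a small $\delta$. Theorem 11 shows that whp saving $(1+\delta)k_T$ is not reached by time $T$. It also shows that $(1-\delta)k_T$ is reached, provided $(1-\delta)k_T\ge(1+\delta)\ell/2$. If this last inequality fails, Theorem 7 gives saving at least $(1-\delta)\ell/2\ge(1-3\delta)k_T$. ∎

This covers the setting of the simulations of Durand et al., namely $\epsilon=0.2$ and $T=100n$.

**Corollary 13 (optimal sets).** There is an absolute constant $c>0$ such that whp $cn^{2/3}\le g^*\le2n^{2/3}$. A randomized polynomial-time procedure finds a sufficient control set of saving at least $cn^{2/3}$ whp. For fixed $\epsilon\in(0,1)$ and $\alpha\in(0,1]$, whp the backward search needs $e^{\Theta(n)}$ moves to reach saving $\alpha g^*$.

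*Proof.* For $k=2n^{2/3}$ we have $\Lambda(k)\sim16n/3$. Proposition 8 gives $\mathbb E[2^n\rho_k]\to0$, which bounds $g^*$ from above.

The construction of Proposition 9, with $\eta=1/40$ and $k=cn^{2/3}$, runs in polynomial time. Whp it starts in $\mathcal Z$ and makes only legal flips, so it ends in $\mathcal Z$. This gives the procedure and the lower bound on $g^*$.

The lower bound on the number of moves is (9) with $k=\alpha cn^{2/3}$. For the upper bound, apply Lemma 10 to a reversed crusade from $\mathbf 1$ to an optimal configuration, with $p=1$, $B=n/2$, $k=g^*$ and $T=(3/\epsilon)^n$. ∎

## 6. Conclusion

On $G(n,1/2)$ the backward search finds, in linear time, a set whose size is $1+o(1)$ times the optimum, in agreement with the original simulations. Its saving below $n/2$, however, is asymptotically that of a random set, and is a vanishing fraction of the optimal saving. For fixed $\epsilon$, further progress costs as much as uniform guessing, to first order in the exponent and for savings $o(n^{2/3})$.

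Several questions remain. Theorem 7 does not cover schedules that let $\epsilon$ approach $1$, and it says nothing beyond its stretched exponential horizon. In particular, we do not know whether some schedule reaches the optimum in time $e^{o(n)}$. Our estimates also use the density of the graph, and the corresponding law for sparse random graphs is open.

## References

- O. Angel and B. Kolesnik (2021). Large deviations for subcritical bootstrap percolation on the Erdős–Rényi graph. *J. Stat. Phys.* 185. arXiv:1705.06815.
- Z. Chen, D. Mikulincer, D. Reichman and A. S. Wein (2023). Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.
- Z. Chen, E. Mossel and I. Zadik (2023). Almost-linear planted cliques elude the Metropolis process. *Proc. SODA*.
- G. Como, S. Durand and F. Fagnani (2020). Optimal targeting in super-modular games. arXiv:2009.09946.
- P. Diaconis and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
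- S. Durand, G. Como and F. Fagnani (2019). Controlling network coordination games. arXiv:1912.07859.
- U. Feige, M. Krivelevich and D. Reichman (2017). Contagious sets in random graphs. *Ann. Appl. Probab.* 27.
- W. Feller (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.
- G. H. Fredrickson and H. C. Andersen (1984). Kinetic Ising model of the glass transition. *Phys. Rev. Lett.* 53.
- D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47.
- A. Guggiola and G. Semerjian (2015). Minimal contagious sets in random regular graphs. *J. Stat. Phys.* 158. arXiv:1407.7361.
- C. Holmgren, T. Juškevičius and N. Kettle (2017). Majority bootstrap percolation on $G(n,p)$. *Electron. J. Combin.* 24. arXiv:1508.02671.
- M. Jerrum (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* 3.
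- J. H. Kim and J. R. Roche (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56.
- G. Sasaki (1991). The effect of the density of states on the Metropolis algorithm. *Inform. Process. Lett.* 37.
- A. Sinclair (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1.
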